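# A short proof of the unique solvability of an HJBI equation for harvesting under uncertain heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka derived a first-order Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation for harvesting a fish population whose body-weight distribution is uncertain. We give a short, self-contained proof that the modified (truncated) form of this equation has exactly one viscosity solution. The proof keeps two classical devices, doubling of variables and half-relaxed limits, and replaces the estimates that usually surround them with sign arguments. The mortality rate and terminal utility need only be continuous, non-negative, and non-decreasing, with no utility at extinction. The growth curves need only be non-negative, uniformly bounded, and continuous in time. The same proof shows that the solution is non-decreasing in the population and hence solves the untruncated equation. It also shows that Yoshioka's explicit scheme converges locally uniformly when the mesh ratio satisfies a stability condition and stays bounded away from zero.

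**Keywords**

Hamilton–Jacobi–Bellman–Isaacs equation; viscosity solution; comparison principle; upwind scheme; fisheries management

# 1. Introduction

## 1.1 Research background

Fish in one habitat differ in weight, and a manager knows the distribution of the weights only approximately. Yoshioka [1] modeled this situation as a game in which nature distorts the distribution at an entropic cost. The main mathematical result of [1] is the existence and uniqueness of a viscosity solution to the resulting HJBI equation, with the Hamiltonian truncated at negative slopes.

Uniqueness is Proposition 2 of [1]. Its proof differentiates the Hamiltonian to obtain a Lipschitz bound and then refers to the literature for the doubling-of-variables method [2,3]. Existence is outlined in Remark 8 of [1], which combines three computations on a finite difference scheme (Propositions 4–6 there) with the convergence theory of monotone schemes [4]. That outline does not verify that the limit attains the boundary data. Remark 9 of [1] leaves open whether monotonicity in the population survives in the limit.

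General theory offers several ways to complete these arguments. The usual comparison proof uses Lipschitz bounds to control the localization and drift errors, together with a lemma stating that the doubling penalty vanishes [3, Lemma 3.1]. Growth conditions can be removed by working in domains of dependence ([5, Theorem A.1], [6]). Closer to our setting, monotonicity in the gradient was exploited by Calder [7] for upwind schemes and by Chen and Xia [8] for equations on cones. Cirant, Payne, and Redaelli [9] combined it with a function that blows up where no data are given. Their theory covers second-order equations and proceeds through semiconvex approximation and a subharmonic addition theorem.

## 1.2 Research objective and contribution

Our objective is to prove the result of [1] directly from the definition of a viscosity solution. Three observations shorten the argument.

1. **Comparison follows from two signs and continuity in time.** The Hamiltonian is non-increasing in the slope, and the mortality flux is non-decreasing in the population. The localization error and the drift error can therefore be discarded. We need no Lipschitz bound, growth condition, domain of dependence, regularization, or vanishing-penalty lemma, and only one parameter is sent to a limit.
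2. **Consecutive rows of the scheme interlace, up to a constant.** This one inequality gives non-negativity, monotonicity in the population, and the lower barrier for the data.
3. **One family of upper barriers is enough.** At one end of its parameter range it gives stability and the terminal condition. At the other end it gives the condition at extinction. No equicontinuity estimate is needed.

The underlying devices are not ours. Doubling of variables for Hamilton–Jacobi equations is due to Crandall and Lions [2]. The favorable sign of a monotone drift and the singular penalty in time appear in [3], and our singular penalty in the population is an elementary instance of the idea in [9]. Half-relaxed limits are due to Barles and Perthame [10], and we apply them as Barles and Souganidis do [4]. Interlacing is a form of the familiar monotonicity preservation of upwind schemes (e.g., [11]). Our contribution is to reduce the whole analysis to the three observations above. No result of the cited papers is assumed in the proofs.

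**Section 2** recalls the equation. **Section 3** states the results, ending with **Theorem 1**. **Section 4** checks the mesh condition for the fitted models of [1], and **Section 5** concludes. The proofs are in **Appendix A**.

# 2. Mathematical model

## 2.1 Resource dynamics and control objective

In [1], the population follows $\mathrm dN_t/\mathrm dt=-R(N_t)N_t-c_t$ until extinction, where $R$ is the mortality rate and $c_t$ the harvesting rate. An individual of type $u\in[0,1]$ weighs $X_t(u)$, and the types have a probability density $p$. The constants $\alpha,\gamma,\mu>0$ weight a square-root harvesting utility, a linear harvesting cost, and the entropic penalty, respectively. The population remaining at time $T>0$ yields the utility $h$. We assume the following throughout.

***Assumption 1***

*The functions $R,h:[0,\infty)\to[0,\infty)$ are continuous and non-decreasing, and $h(0)=0$. The function $X_t(u)$ is non-negative and bounded on $[0,T]\times[0,1]$, measurable in $u$, and continuous in $t$.*

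This covers the setting of [1], including the general growth curves of its Remark 1. There, $R$ and $h$ are additionally bounded and Lipschitz continuous. We set $X_t=X_0$ for $t<0$, so that $t=0$ can be treated as an interior time when the solution is constructed.

## 2.2 HJBI equation

Write $z^+=\max\{z,0\}$ and set

$$
H(t,z)=-\mu\ln\int_0^1\exp\left(-\frac{\alpha^2X_t(u)}{4\mu(\gamma+z)}\right)p(u)\,\mathrm du\qquad(z\ge0),
$$

$$
F(t,n,z)=-R(n)nz+H(t,z^+)\qquad(z\in\mathbb R).
$$

The *modified HJBI equation*, Eq. (34) of [1], together with its data, is

$$
\partial_t\Phi+F(t,n,\partial_n\Phi)=0\ \text{ in }\Omega=(0,T)\times(0,\infty),\qquad \Phi(t,0)=0,\qquad\Phi(T,n)=h(n). \tag{1}
$$

The *original HJBI equation*, Eq. (32) of [1], has $z$ in place of $z^+$. For $M>0$ we use the constants

$$
\kappa=\frac{\alpha^2}{4}\sup_{0\le t\le T}\int_0^1X_t(u)p(u)\,\mathrm du,\qquad \Lambda=R(M)M+\frac{\kappa}{\gamma^2}.
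$$

# 3. Mathematical analysis

## 3.1 HJBI equation

The following lemma contains all that we use about the Hamiltonian.

***Lemma 1***

*The function $F$ is continuous and has the following properties for $s,t\le T$ and $m,n\ge0$.*

*(a) If $z_1\le z_2$ and $n\le M$, then $0\le F(t,n,z_1)-F(t,n,z_2)\le\Lambda(z_2-z_1)$.*

*(b) $F(t,n,0)=H(t,0)\ge0$, and $F(t,n,z)\le\kappa/(\gamma+z)$ for $z\ge0$.*

*(c) There is a modulus of continuity $\omega$ such that $F(t,n,z)-F(s,m,z)\le\omega(|t-s|)$ whenever $z(n-m)\ge0$.*

The upper bound in (a) is used only for the stability condition of the scheme.

***Definition 1***

*An upper semicontinuous function $v$ is a sub-solution in an open set if $\partial_t\varphi+F(t,n,\partial_n\varphi)\ge0$ at every point of that set where $v-\varphi$ has a local maximum, for every $\varphi$ that is $C^1$ near the point. A lower semicontinuous function is a super-solution if the reverse inequality holds at local minima. A viscosity solution of (1) is a continuous function on $\bar\Omega$ that takes the data in (1) and is both a sub-solution and a super-solution in $\Omega$.*

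***Remark 1*** Definition 1 of [1] uses functions of linear growth and global extrema over $\bar\Omega$. For such functions the two kinds of test are equivalent. Indeed, suppose that $v\le C(1+n)$ and that $v-\varphi$ has a local maximum, normalized to $0$, at $P\in\Omega$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $P$ and has sufficiently small support. Then $\chi\varphi+(1-\chi)C(1+n)$ lies above $v$ everywhere and equals $\varphi$ near $P$. Minima are treated in the same way.

***Proposition 1 (Comparison)***

*Let $a<T$, $M>0$, and $Q=(a,T]\times[0,M)$. Let $v,w:\bar Q\to\mathbb R$ be upper and lower semicontinuous, respectively. Suppose that $v$ is a sub-solution and $w$ a super-solution in the interior of $Q$. If $v\le w$ at the points of $Q$ where $t=T$ or $n=0$, then $v\le w$ on $Q$.*

Nothing is prescribed at $n=M$, so behavior at infinity plays no role.

## 3.2 Finite difference method

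### 3.2.1 Formulation

Let $\Delta t=T/I$ and $\Delta n=M/J$ with $I,J\in\mathbb N$, and write $t_i=i\Delta t$ and $n_j=j\Delta n$. The scheme of [1] sets $\Phi_{I,j}=h(n_j)$, $\Phi_{i,0}=0$, and, for $i<I$ and $1\le j\le J$,

$$
\Phi_{i,j}=G_{i,j}(\Phi_{i+1,j},\Phi_{i+1,j-1}),\qquad G_{i,j}(A,B)=A+\Delta t\,F\left(t_i,n_j,\frac{A-B}{\Delta n}\right). \tag{2}
$$

We continue the recursion to negative $i$, which does not change the values for $i\ge0$. The meshes are required to satisfy

$$
\Lambda\Delta t\le\Delta n\qquad\text{and}\qquad\Delta t\ge\varsigma\Delta n \tag{3}
$$

with a constant $\varsigma>0$.

***Remark 2*** These meshes include those of Remark 8 of [1]. That remark takes $\Delta t=\varsigma\Delta n$ and imposes the first inequality of (3) with the maximum body weight in place of the mean, which is more restrictive.

### 3.2.2 Analysis of numerical method

***Proposition 2 (Discrete bounds)***

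*Under (3), each $G_{i,j}$ is non-decreasing in both arguments, and $\Phi_{i,j}$ is non-decreasing in $j$. Moreover, for all $i\le I$, $0\le j\le J$, and $z\ge0$,*

$$
h\left(\Big(n_j-\frac{T-t_i}{\varsigma}\Big)^+\right)\le\Phi_{i,j}\le h(n_j)+zn_j+\frac{\kappa(T-t_i)}{\gamma+z}. \tag{4}
$$

With $z=0$, this statement contains Propositions 4–6 of [1].

## 3.3 Unique solvability

***Theorem 1***

*Under **Assumption 1**, the following hold.*

*(a) The modified HJBI equation (1) has exactly one viscosity solution $\Phi$. It satisfies $0\le\Phi(t,n)\le h(n)+\kappa(T-t)/\gamma$.*

*(b) Fix $M,\varsigma>0$. Along any sequence of meshes satisfying (3) with $\Delta t,\Delta n\to0$, the bilinear interpolants of the numerical solutions converge to $\Phi$ uniformly on compact subsets of $[0,T]\times[0,M)$.*

*(c) The function $\Phi$ is non-decreasing in $n$. It is the only viscosity solution of the original HJBI equation with this property.*

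When $h$ is bounded, as in [1], so is $\Phi$. By **Remark 1**, part (a) then gives existence and uniqueness in exactly the sense of [1]. Part (c) settles the question in Remark 9 of [1].

# 4. Application

The computations for *Plecoglossus altivelis altivelis* in Section 4 of [1] use $\alpha=0.05$, $\gamma=0.1$, $R=0.01$, $M=10$, and $\Delta n/\Delta t=10$. In the fitted models, the limiting body weight is uniformly distributed on $[8,205]$ g for 2021 and on $[53,149]$ g for 2022. The mean weight is therefore at most $106.5$ g, and

$$
\Lambda\le0.1+106.5/16<10 .
$$

Hence **Theorem 1** applies in both years to mesh refinement at this ratio. Using the mean weight matters here, because the constant based on the maximum weight is $0.1+205/16>10$ for 2021.

# 5. Conclusions

Under **Assumption 1**, the unique solvability of the modified HJBI equation follows from a comparison argument based on signs and from the discrete bounds (4). The same argument yields monotonicity in the population and, under (3), convergence of the explicit scheme. As in [1], the result concerns the differential equation. We do not identify its solution with the value function of the underlying game.

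# Appendix A: Proofs of the lemma, propositions, and theorem

***Proof of Lemma 1***

Write $H(t,z^+)=E(t,\theta(z))$, where

$$
E(t,\theta)=-\mu\ln\int_0^1e^{-\theta X_t(u)/\mu}p(u)\,\mathrm du,\qquad\theta(z)=\frac{\alpha^2}{4(\gamma+z^+)} .
$$

The function $E(t,\cdot)$ vanishes at $0$, is non-decreasing, and is concave by Hölder's inequality. Its slopes on $[0,\infty)$ thus lie between $0$ and its slope at the origin, which is $\int_0^1X_tp\,\mathrm du\le4\kappa/\alpha^2$. The function $\theta$ is non-increasing with Lipschitz constant $\alpha^2/(4\gamma^2)$. These facts give (a) and (b).

By dominated convergence, $E$ is continuous on $[0,T]\times[0,\theta(0)]$, hence uniformly continuous with some modulus $\omega$. It does not depend on $t$ for $t\le0$. Thus $F$ is continuous. Since $R(n)n$ is non-decreasing, $-(R(n)n-R(m)m)z\le0$ whenever $z(n-m)\ge0$, and (c) follows. □

***Proof of Proposition 1***

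Set

$$
g(t,n)=\frac1{t-a}+\frac1{M-n}\ \text{ on }Q,\qquad g=+\infty\ \text{ on }\bar Q\setminus Q .
$$

If the assertion fails, we can fix $\delta,\eta>0$ such that $v-\delta g-w\ge\eta$ at some point of $Q$. For $k\in\mathbb N$, let $(P_k,P_k')$ maximize the upper semicontinuous function

$$
v(P)-\delta g(P)-w(P')-\frac k2|P-P'|^2
$$

over $\bar Q\times\bar Q$. The maximum is at least $\eta$, and $v$, $-g$, and $-w$ are bounded above. Hence $|P_k-P_k'|\to0$.

Along a subsequence, both points tend to some $P_*$, and semicontinuity gives $(v-\delta g-w)(P_*)\ge\eta$. Thus $g(P_*)<\infty$ and $v(P_*)>w(P_*)$, which excludes all four sides of the rectangle. For large $k$ in the subsequence, $P_k=(t,n)$ and $P_k'=(s,m)$ are therefore interior points.

Put $q=k(t-s)$ and $z=k(n-m)$. Freezing one point at a time and applying **Definition 1** gives

$$
q-\frac{\delta}{(t-a)^2}+F\left(t,n,z+\frac{\delta}{(M-n)^2}\right)\ \ge\ 0\ \ge\ q+F(s,m,z).
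$$

Because $F$ is non-increasing in its last argument, the term $\delta/(M-n)^2$ can be dropped. Because $z(n-m)\ge0$, **Lemma 1(c)** then yields

$$
\frac{\delta}{(T-a)^2}\le F(t,n,z)-F(s,m,z)\le\omega(|t-s|).
$$

The right-hand side tends to $0$ as $k\to\infty$, a contradiction. □

***Proof of Proposition 2***

By **Lemma 1(a)**, $G_{i,j}(A,B)$ is non-decreasing in $B$. Increasing $A$ by $\varepsilon>0$ increases it by at least $\varepsilon(1-\Lambda\Delta t/\Delta n)\ge0$.

By **Lemma 1(b)**, $G_{i,j}(A,A)=A+e_i$, where $e_i=\Delta t\,H(t_i,0)\ge0$ does not depend on $j$. Consequently, if row $i+1$ is non-decreasing in $j$, the monotonicity of $G_{i,j}$ gives the interlacing inequality

$$
\Phi_{i+1,j-1}+e_i\ \le\ \Phi_{i,j}\ \le\ \Phi_{i+1,j}+e_i\qquad(1\le j\le J). \tag{5}
$$

It follows that $\Phi_{i,0}=0\le e_i\le\Phi_{i,1}$ and that $\Phi_{i,j}\le\Phi_{i+1,j}+e_i\le\Phi_{i,j+1}$ for $1\le j<J$. Row $I$ is non-decreasing, so by induction every row is, and (5) always holds.

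Now apply $\Phi_{i,j}\ge\Phi_{i+1,j-1}$ repeatedly until row $I$ or column $0$ is reached. This gives $\Phi_{i,j}\ge h\big((n_j-(I-i)\Delta n)^+\big)$. Since $(I-i)\Delta n\le(T-t_i)/\varsigma$, the lower bound in (4) follows.

Let $\Psi_{i,j}$ denote the right-hand side of (4). It dominates $\Phi_{i,j}$ on row $I$ and on column $0$. Its difference quotients in $n$ are at least $z$, because $h$ is non-decreasing. If it dominates on row $i+1$, then for $j\ge1$, **Lemma 1(a)** and **(b)** give

$$
\Phi_{i,j}\le G_{i,j}(\Psi_{i+1,j},\Psi_{i+1,j-1})\le\Psi_{i+1,j}+\frac{\kappa\Delta t}{\gamma+z}=\Psi_{i,j}.
$$

The upper bound follows by induction. □

***Proof of Theorem 1***

*Uniqueness.* Apply **Proposition 1** to two solutions, in both orders, with $a=0$ and arbitrary $M$. They agree for $t>0$, and at $t=0$ by continuity.

*Limits of the scheme.* Fix $M$ and a sequence of meshes as in (b). Such sequences exist: take $I=cJ$ with a fixed integer $c>\Lambda T/M$ and let $J\to\infty$. Let $U_\ell$ be the numerical solution on the $\ell$th mesh, and let $Q=(-1,T]\times[0,M)$. For $P\in\bar Q$, set

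$$
v(P)=\lim_{r\downarrow0}\ \sup\{U_\ell(P'):\ \ell\ge1/r,\ P'\text{ a node of mesh }\ell,\ |P'-P|<r\},
$$

and define $w(P)$ in the same way with the infimum. Thus $v(P)$ and $w(P)$ are the largest and smallest subsequential limits of $U_\ell(P_\ell)$ over nodes $P_\ell\to P$. By construction, $v$ is upper semicontinuous, $w$ is lower semicontinuous, and $w\le v$.

Both functions inherit the bounds (4), whose two sides are continuous in $(t,n)$. Taking $z=0$ gives $v=w=h$ at $t=T$. Letting $z\to\infty$ gives $v=w=0$ at $n=0$.

*The viscosity inequalities.* Suppose that $v-\varphi$ has a local maximum at an interior point $P$ of $Q$. After adding $|\cdot-P|^2$ to $\varphi$, we may assume that $P$ is the only maximizer in a closed disk $D$ centered at $P$ and contained in the interior of $Q$.

Choose a subsequence and nodes $P_\ell\to P$ with $U_\ell(P_\ell)\to v(P)$. Let $P_\ell'$ maximize $U_\ell-\varphi$ over the nodes in $D$. Every cluster point $P'$ of these maximizers satisfies $(v-\varphi)(P')\ge(v-\varphi)(P)$, so $P_\ell'\to P$.

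Write $P_\ell'=(t_i,n_j)$ and $\varphi_{i,j}=\varphi(t_i,n_j)$. For large $\ell$, all three nodes in (2) lie in $D$. Since $G_{i,j}$ is monotone and commutes with adding a constant to both arguments, maximality gives $\varphi_{i,j}\le G_{i,j}(\varphi_{i+1,j},\varphi_{i+1,j-1})$. That is,

$$
\frac{\varphi_{i+1,j}-\varphi_{i,j}}{\Delta t}+F\left(t_i,n_j,\frac{\varphi_{i+1,j}-\varphi_{i+1,j-1}}{\Delta n}\right)\ge0 .
$$

As $\varphi$ is $C^1$ and $F$ is continuous, letting $\ell\to\infty$ shows that $v$ is a sub-solution. The same argument with minima and reversed inequalities shows that $w$ is a super-solution.

*Existence and convergence.* **Proposition 1** gives $v\le w$ on $Q$. Hence $v=w$ on $Q$, and this function is continuous there, satisfies both viscosity inequalities, and takes the data.

Write $v_M,w_M$ to show the dependence on $M$. For $M<M'$, **Proposition 1** applied to the pairs $(v_M,w_{M'})$ and $(v_{M'},w_M)$ shows that the limits agree for $n<M$. They therefore define one viscosity solution $\Phi$ on $\bar\Omega$. Its bounds follow from (4) with $z=0$. This proves (a).

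The equality $v=w=\Phi$ means that $U_\ell(P_\ell)\to\Phi(P)$ whenever nodes $P_\ell$ tend to $P\in[0,T]\times[0,M)$, along any subsequence. A bilinear interpolant takes convex combinations of neighboring nodal values, so the interpolants have the same property for arbitrary points $P_\ell\to P$. Since $\Phi$ is continuous, this is uniform convergence on compact sets. This proves (b).

*Removal of the truncation.* By (b) and **Proposition 2**, $\Phi$ is non-decreasing in $n$. Let $f$ be any function that is non-decreasing in $n$, and let $\varepsilon>0$ be small. At an interior local maximum $(t,n)$ of $f-\varphi$, we have $\varphi(t,n+\varepsilon)\ge\varphi(t,n)$. At an interior local minimum, we have $\varphi(t,n-\varepsilon)\le\varphi(t,n)$. In both cases $\partial_n\varphi(t,n)\ge0$, a standard observation (e.g., [12, Lemma 2.2]). The original and modified equations thus impose the same inequalities on such functions, and (c) follows from (a). □
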